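\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\minmax}{\textsc{Min-Max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\LP}{\mathrm{LP}}

\title{A Little Less in My Backyard:\\ Beating the Factor $m$ for Public Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In temporal voting over public chores, one of $m$ projects is selected at each timestep, and each of $n$ agents incurs a unit of disutility whenever she disapproves of the selection. Elkind, Neoh, and Teh showed that the smallest achievable maximum disutility can be approximated within a factor of $m$. We ask how much of this factor can be saved. We give a deterministic polynomial-time algorithm with ratio $m-\frac13\min\{1,\,m\log m/\log(2n)\}$. We then prove that the saving is optimal up to an absolute constant, for every fixed $m\ge2$ and more generally for $m\le(\log n)^{1/4}$, unless NP has quasi-polynomial-time algorithms. Under this assumption and in this range, the best ratio is therefore $m-\Theta(m\log m/\log n)$. Assuming only $\mathrm{P}\ne\mathrm{NP}$, we rule out the ratio $m-1/(\log n)^{1-\varepsilon}$ for all fixed $m\ge 2$ and $\varepsilon\in(0,1)$.
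\end{abstract}

\section{Introduction}
A town has to close one street every weekend for repairs. For each weekend, its engineers shortlist a few streets, and the residents mark the closures that would disturb them. Some inconvenience is unavoidable, but the council would like a schedule under which no resident is disturbed too often.

Elkind, Neoh, and Teh~\cite{ENT} model such decisions as \emph{temporal voting over public chores}, and call the council's objective \minmax{}. For $n$ agents and $m$ projects, they obtain the approximation ratio $\min(m,1+n^2/\ell^+)$, where $\ell^+$ counts the timesteps at which every project meets some objection. They also show that ratios below $3/2$ are NP-hard to achieve. When a large electorate votes on a short list, the relevant term of their guarantee is $m$.

For fixed $m$, results on promise satisfiability imply that this term cannot be lowered by any positive constant~\cite{AGH,BWZ}. They leave room, however, for a saving that vanishes so slowly with $n$ that it would matter for any realistic electorate. This leads to our question: \emph{how far below $m$ can an efficient algorithm go?}

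\subsection{Our Contributions}
We show that the best ratio is
\[
m-\Theta\!\left(\frac{m\log m}{\log n}\right)
\]
for $2\le m\le(\log n)^{1/4}$, unless NP has quasi-polynomial-time algorithms. The hidden constants are independent of $m$. Like the approximation theorem of~\cite{ENT}, our results concern total disutility at the end of the horizon, without intermediate checkpoints.

In Section~\ref{sec:alg}, we give the algorithm. Its ratio is strictly below $m$ for all $n$ and all $m\ge 2$. It combines two roundings of the natural linear program, both of which build on known ideas.

In Section~\ref{sec:hard}, we prove the matching lower bound, which is the main technical contribution. We show that it is hard to distinguish optimum at most $\lambda$ from optimum at least $m\lambda-2$, even when $\lambda$ is as large as $\Omega(\log n/(m\log m))$. A polynomial-time version of the reduction rules out the ratio $m-1/(\log n)^{1-\varepsilon}$ for fixed $m$, unless $\mathrm P=\mathrm{NP}$. For $m=2$, we also obtain a version of the $(2+\varepsilon)$-SAT theorem for clauses of logarithmic width, under the quasi-polynomial assumption.

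\subsection{Related Work}
\paragraph{Temporal Voting}
Fairness across a sequence of collective decisions is the subject of perpetual voting~\cite{Lackner}. We use the disapproval model of Elkind et al.~\cite{ENT}, who also study checkpoints, manipulation, and online algorithms.

\paragraph{Min-Max Selection}
\minmax{} is the $0$--$1$ case of min-max representatives selection, and appears as vector selection in the work of Raghavan~\cite{Raghavan}. Kasperski, Kurpisz, and Zieli\'nski~\cite{KKZ} give the ratios $m$ and $O(\log n/\log\log n)$ for general costs. They also rule out the ratio $O(\log^{1-\varepsilon}n)$ under the quasi-polynomial assumption that we use, but their reduction needs unboundedly many projects. For two projects and general costs, Deineko and Woeginger~\cite{DW} show that the problem is as hard to approximate as vertex cover. The term $1+n^2/\ell^+$ comes from an additive rounding error of $n$. Colorful vector balancing reduces that error to $O(\sqrt n)$~\cite{AB}, and we do not revisit it.

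\paragraph{Promise Satisfiability}
The closest earlier results are the $(2+\varepsilon)$-SAT theorem of Austrin, Guruswami, and H\aa stad~\cite{AGH} and its extension to larger domains by Brandts, Wrochna, and \v{Z}ivn\'y~\cite{BWZ}. View variables as timesteps and clauses as agents, copying variables to remove repetitions within clauses. These theorems then show that, for \emph{constants} $m,\lambda\ge2$, it is NP-hard to distinguish optimum at most $\lambda$ from optimum at least $m\lambda-1$. This gives hardness $m-\varepsilon$. Our task is to let $\lambda$ grow while using only $m^{O(m\lambda)}$ agents, and we do so without the long code. We borrow two ideas: our \emph{chosen events} adapt the smug sets of~\cite{BWZ}, and Lemma~\ref{lem:strict} adapts the tractable side of both papers.

\section{Preliminaries}
We write $[z]=\{1,\dots,z\}$, $z_+=\max\{z,0\}$, and $\log$ for the binary logarithm. An instance has agents $N=[n]$, projects $P=[m]$ with $m\ge2$, timesteps $T=[\ell]$, and a disapproval set $D_{it}\subseteq P$ for each $i\in N$ and $t\in T$. An \emph{outcome} $\mathbf o\in P^\ell$ gives agent $i$ the \emph{disutility} $d_i(\mathbf o)=|\{t:o_t\in D_{it}\}|$. Its \emph{value} is $\max_i d_i(\mathbf o)$, and $\OPT$ is the smallest value of an outcome. If $\OPT\le\lambda$, the following system, denoted $\LP(\lambda)$, is feasible:
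\[
x\ge0,\qquad \sum_{p\in P}x_{tp}=1\quad(t\in T),\qquad
\sum_{t\in T}\sum_{p\in D_{it}}x_{tp}\le\lambda\quad(i\in N).
\]
All algorithms are deterministic. QP denotes the class of problems solvable in time $2^{(\log\nu)^{O(1)}}$ on inputs of size $\nu$.

A \textsc{Label Cover} instance $G$ consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, a label set $[R]$, and a possibly partial map $\pi_e:[R]\to[R]$ for every edge $e$. A \emph{labeling} $\omega:U\cup V\to[R]$ \emph{satisfies} $e=(u,v)$ if $\pi_e(\omega(u))=\omega(v)$. Let $\val(G)$ be the largest fraction of edges that a labeling satisfies. We use the following known results.

\begin{theorem}\label{thm:lc}
There are reductions that map a 3-CNF formula of size $\nu$ to a \textsc{Label Cover} instance $G$, with $\val(G)=1$ if the formula is satisfiable and $\val(G)\le\delta$ otherwise, for each of the following choices of parameters.
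\begin{enumerate}
\item[(a)] $\delta=1/2$, with $R$ an absolute constant and polynomial running time \emph{\cite{ALMSS,AS,Raz}}.
\item[(b)] Any $\delta\in[(\log\nu)^{-3},1/2]$, with $\log R=O(\delta^{-\alpha})$ for any fixed $\alpha>0$ and running time polynomial in $\nu$ and $R$ \emph{\cite{DS,MR}}.
\end{enumerate}
\end{theorem}

To obtain (b), start from the reduction of Moshkovitz and Raz~\cite{MR}. For soundness $\delta_0$, it has $\nu^{1+o(1)}\delta_0^{-O(1)}$ edges and $\log R\le\delta_0^{-O(1)}$. By~\cite[Corollary~1.3]{DS}, $r$-fold parallel repetition lowers the soundness to $(4\delta_0)^{r/4}$. Now take $\delta_0=\delta^{4/r}/4$ for a sufficiently large constant $r$.

\section{Beating the Factor $m$}\label{sec:alg}
Selecting a project of largest fractional weight at each timestep gives value at most $m\lambda$. Our first rounding saves one unit by avoiding ties. This is useful when the optimum is small.

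\begin{lemma}\label{lem:strict}
Given an integer $\lambda\ge\OPT$, we can find an outcome of value at most $(m\lambda-1)_+$ in polynomial time.
\end{lemma}
\begin{proof}
For each $r\in T$, compute a solution $x^{(r)}$ of $\LP(\lambda)$ with $x^{(r)}_{r1}\in\{0,1\}$ by trying both values. One exists because $\OPT\le\lambda$. For every $\theta>0$, the point $x=\sum_r\theta^r x^{(r)}/\sum_r\theta^r$ is feasible. It has $x_{t1}=1/m$ only if
\[
\sum_{r\in T}\theta^r\bigl(x^{(r)}_{t1}-1/m\bigr)=0.
\]
This polynomial in $\theta$ has degree at most $\ell$, and its coefficient of $\theta^t$ is nonzero. Hence some $\theta\in[\ell^2+1]$ gives $x_{t1}\ne1/m$ for all $t$. At every timestep we can then select a project of weight strictly above $1/m$. An agent with disutility $d\ge1$ has $d/m<\lambda$, so $d\le m\lambda-1$.
\end{proof}

When the optimum is large, we round independently and derandomize, as in~\cite{Raghavan}. Truncating the weights first lets us match the Chernoff bound for $m\lambda$ trials with success probability $1/m$.

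\begin{lemma}\label{lem:random}
Let $z\ge2$ be an integer and $\mu_z=1+(z-1)/m$. Given a solution $x$ of $\LP(\lambda)$, we can find an outcome of value at most
\[
\frac{m\lambda\ln\mu_z+\ln(2n)}{\ln z}
\]
in time polynomial in $z$ and the input size.
\end{lemma}
\begin{proof}
The function $f(w)=\ln(1+(z-1)w/m)$ is increasing and concave for $w\ge0$, and $f(0)=0$. Thus $\sigma=f'(1)/f(1)$ lies in $(0,1]$. Put $a=(1-\sigma)/m$. Independently at each timestep $t$, select $p$ with probability proportional to $(x_{tp}-a)_+$. These weights sum to at least $1-ma=\sigma$.

Fix $i$ and $t$. Let $y=\sum_{p\in D_{it}}x_{tp}$, and let $q$ be the probability that $o_t\in D_{it}$. We claim that
\begin{equation}\label{eq:mgf}
1+(z-1)q\le\mu_z^{my}.
\end{equation}
If $y\le a$, then $q=0$ and the claim holds. Otherwise $q\le(y-a)/\sigma=w/m$, where $w=1+(my-1)/\sigma$. By concavity,
\[
\ln(1+(z-1)q)\le f(w)\le f(1)+f'(1)(w-1)=my\ln\mu_z.
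\]
Multiplying \eqref{eq:mgf} over the timesteps and summing over the agents gives $\mathbb E\sum_i z^{d_i(\mathbf o)}\le n\mu_z^{m\lambda}$.

Replace each distribution by a rational one within total variation distance $1/(2\ell z)$. This increases the expectation by a factor of at most $(1+1/(2\ell))^\ell<2$. The method of conditional expectations now yields an outcome with $\sum_i z^{d_i(\mathbf o)}\le2n\mu_z^{m\lambda}$, and taking logarithms completes the proof.
\end{proof}

Between them, the two roundings cover all values of the optimum.

\begin{theorem}\label{thm:alg}
\minmax{} has a polynomial-time algorithm with approximation ratio
\[
m-\frac13\min\left\{1,\frac{m\log m}{\log(2n)}\right\}.
\]
For fixed $m$ and $n\to\infty$, its ratio is at most $m-(1-o(1))\,m\log m/\log n$.
\end{theorem}
\begin{proof}
Run both roundings for all integers $0\le\lambda\le\ell$ and $2\le z\le n+m^2$, skipping the runs that fail, and return the best outcome. Consider $\lambda=\OPT$. Lemma~\ref{lem:strict} settles the case $\lambda=0$, so let $\lambda\ge1$. Put $\lambda_0=\ln(2n)/(m\ln m)$. The two lemmas give the ratios
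\begin{equation}\label{eq:ratios}
m-\frac1\lambda\qquad\text{and}\qquad
m-\frac{m}{\ln z}\left(\ln\frac z{\mu_z}-\frac{\lambda_0}{\lambda}\ln m\right).
\end{equation}
If $\lambda\le3\lambda_0$, the first ratio suffices. Otherwise take $z=m^2$. Then $z/\mu_z=m^3/(m^2+m-1)\ge4m/5\ge m^{2/3}$, so the second ratio is at most $m-m/6\le m-1/3$.

For the last assertion, fix $\eta>0$. Since $z/\mu_z\to m$ as $z\to\infty$, some constant $z$ has $\ln(z/\mu_z)>(\ln m)/(1+\eta)$. If $\lambda\ge(1+\eta)\lambda_0$, the second ratio in \eqref{eq:ratios} is below $m$ by a positive constant. Otherwise the first is at most $m-1/((1+\eta)\lambda_0)$.
\end{proof}

By also running the algorithm of~\cite{ENT} and keeping the better outcome, we retain the guarantee $1+n^2/\ell^+$.

\section{Hardness of Approximation}\label{sec:hard}
We now show that the saving in Theorem~\ref{thm:alg} has the right order. All our lower bounds come from one reduction. We state it and derive its consequences first, and prove it in Sections~\ref{sec:construction}--\ref{sec:sound}.

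\begin{proposition}\label{prop:red}
There is an absolute constant $c_0\ge1$ with the following property. Let $G$ be a \textsc{Label Cover} instance with $g\ge2$ edges and $R\ge2$ labels, and let $m,\lambda\ge2$ be integers. Put $J=m\lambda$ and $\Lambda=\log(gRJ)$. Let
\[
(\delta,h)=\bigl(1/2,\;2\lceil\log J\rceil+2\bigr)\qquad\text{or}\qquad(\delta,h)=\bigl(1/(2J^2),\;1\bigr),
\]
and set
\[
\beta=c_0\bigl(J\log m\log R+m^3h^3\Lambda\bigr).
\]
In time $2^{O(m^2h\beta)}$ we can construct an instance with $m$ projects and at most $2^\beta$ agents such that
\[
\val(G)=1\ \Longrightarrow\ \OPT\le\lambda,\qquad\quad
\val(G)\le\delta\ \Longrightarrow\ \OPT\ge m\lambda-2.
\]
Each agent disapproves of one project at each of $m\lambda-2$ timesteps, and of nothing else.
\end{proposition}

\begin{theorem}\label{thm:qp}
There is an absolute constant $C$ such that the following holds unless $\mathrm{NP}\subseteq\mathrm{QP}$. Let $m=m(n)$ be computable in time polynomial in $n$, with $2\le m\le(\log n)^{1/4}$ for all large $n$; in particular, $m$ may be any fixed integer that is at least $2$. Then no polynomial-time algorithm for \minmax{} achieves, for all large $n$, the ratio
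\[
m-C\,\frac{m\log m}{\log n}
\]
on instances with $n$ agents and $m(n)$ projects.
\end{theorem}
\begin{proof}
Given a formula of sufficiently large size $\nu$, obtain $G$ from Theorem~\ref{thm:lc}(a). Set
\[
n=2^{\lceil\log\nu\rceil^5},\qquad m=m(n),\qquad
\lambda=\left\lfloor\frac{\log n}{2c_0\,m\log m\log R}\right\rfloor,
\]
and note that $\lambda\to\infty$ with $\nu$. Apply Proposition~\ref{prop:red} with the first choice of $(\delta,h)$. The first term of $\beta$ is at most $\frac12\log n$. The second is $o(\log n)$, because $m^3\le(\log n)^{3/4}$, $h=O(\log\log n)$, and $\Lambda=O((\log n)^{1/5})$. So there are at most $n$ agents, and we add agents with no disapprovals until there are exactly $n$. The construction takes quasi-polynomial time.

For $C=9c_0\log R$ we have $2/\lambda<Cm\log m/\log n$. An algorithm with the stated ratio therefore returns a value below $m\lambda-2$ if and only if the formula is satisfiable.
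\end{proof}

At a small cost in the exponent, the assumption can be weakened to $\mathrm P\ne\mathrm{NP}$.

\begin{theorem}\label{thm:np}
Fix $m\ge2$ and $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for \minmax{} with $m$ projects achieves the ratio $m-1/(\log n)^{1-\varepsilon}$ for all large $n$.
\end{theorem}
\begin{proof}
Take $\lambda=\lceil(\log\nu)^{1-\varepsilon/2}\rceil$ and the second choice of $(\delta,h)$. Theorem~\ref{thm:lc}(b) with $\alpha=\varepsilon/4$ gives $\log R=O((\log\nu)^{\varepsilon/2})$. Hence $\beta=O(\log\nu)$, and the reduction takes polynomial time. Pad the instance so that $\log n=\Theta(\log\nu)$. For large $\nu$ we have $2/\lambda<1/(\log n)^{1-\varepsilon}$, and we conclude as before.
\end{proof}

When $m=2$, a timestep is a Boolean variable. An agent corresponds to the clause of width $k=2\lambda-2$ which says that at least one of her disapproved projects is avoided. The instances in the proof of Theorem~\ref{thm:qp}, before padding, thus give the following.

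\begin{corollary}
There is a constant $C'$ such that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, the following problem has no polynomial-time algorithm. Given $k$ and a CNF formula with at most $2^{C'k}$ clauses, each on $k$ distinct variables, distinguish whether some assignment satisfies at least $k/2-1$ literals of every clause, or the formula is unsatisfiable.
\end{corollary}

The number of clauses is optimal up to the constant $C'$, since every such formula with fewer than $2^k$ clauses is satisfiable.

\subsection{The Construction}\label{sec:construction}
Informally, each timestep asks which of $m$ statements holds for a hidden labeling of $G$. Each agent objects to a collection of answers, at most $\lambda$ of which can be true together. If $\val(G)$ is small, we will find, in any outcome, $m\lambda-2$ selected answers that form such a collection. The difficulty is to describe this collection with few bits, because we need one agent for every possible description.

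Let $\Omega$ be the set of all labelings, and call its subsets \emph{events}. We describe events by Boolean circuits of fan-in at most two whose input gates have the form ``$\omega(w)\le a$'' or ``$\omega$ satisfies $e$''. Here $w$ is a vertex, $0\le a\le R$, and $e$ is an edge. In the second case we say that the circuit \emph{tests} $e$. Gates need not be connected to an output.

\paragraph{Timesteps}
Let $s=c_1m^2h$, where $c_1$ is a sufficiently large absolute constant. A \emph{ballot} consists of a tag in $[J]$ and a circuit with at most $s$ gates and $m$ outputs. The events $X_1,\dots,X_m$ computed by the outputs must together contain every labeling that satisfies all edges tested by the circuit. A ballot can be encoded with $O(m^2h\Lambda)$ bits.

For every ballot we create $mJ$ timesteps, its \emph{copies}, numbered $1,\dots,mJ$. At each copy, project $p$ is associated with the event $X_p$.

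\paragraph{Agents}
A \emph{complaint} is a set of $m\lambda-2$ pairs (timestep, project), with distinct timesteps, such that every $\omega\in\Omega$ lies in the associated events of at most $\lambda$ of the pairs. Section~\ref{sec:sound} specifies two formats for encoding complaints, both decodable in polynomial time from $G$ and the parameters alone. For each string of at most $\beta-1$ bits that decodes to a complaint, we create an agent who disapproves of exactly its pairs.

A ballot depends on at most $2s$ labels, and a complaint on at most $2sJ$ labels. We can therefore check both definitions by exhaustive search, and the whole construction takes time $2^{O(m^2h\beta)}$.

Suppose that a labeling $\omega$ satisfies all edges. At each timestep, select a project whose event contains $\omega$. Every agent then has disutility at most $\lambda$. This proves the first implication of Proposition~\ref{prop:red}.

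\subsection{Splitting Pivots}
From now on, assume that $\val(G)\le\delta$ and fix an arbitrary outcome. The \emph{winner} of a ballot is the project selected most often among its copies, with ties broken by index. It is selected in at least $J$ copies. An event is \emph{chosen} if it equals the event of the winner of some ballot, and \emph{unchosen} otherwise. We will repeatedly use the fact that a project with an unchosen event cannot be a winner.

We work with triples of events $(L,B,S)$ in which $L$ and $B$ are disjoint subsets of $S$. We call $B$ the \emph{block}. For a vertex $w$, consider the chain
\[
S^{(a)}=L\cup\{\omega\in B:\omega(w)\le a\}\quad(0\le a<R),\qquad S^{(R)}=S.
\]
\emph{Cutting} the triple at $(w,a)$, where $a\in[R]$, produces
\[
\bigl(S^{(a-1)},\ \{\omega\in B:\omega(w)=a\},\ S^{(a)}\bigr).
\]
\emph{Refining} it along an edge $e=(u,v)$ with labels $b,a$ consists of three steps: cut at $(v,b)$, remove from the block all labelings that violate $e$, and cut at $(u,a)$.

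A \emph{pivot} is a triple obtained from one of the form $(\varnothing,S,S)$ by a sequence of refinements. Its \emph{descendants} are the pivots obtained from it by further refinements. A refinement adds $O(1)$ gates to a circuit for the triple, and it can only shrink $B$ and $S$. By induction, every labeling in $S\setminus(L\cup B)$ violates an edge used in one of the refinements. Consequently, $L$ and $B$ may replace $S$ in the covering condition for a ballot whose circuit includes these refinements.

Call a triple \emph{good} if $L$ is unchosen and $S$ is chosen. For a good triple, the chain above starts with an unchosen event and ends with a chosen one. Cutting at the least $a$ for which $S^{(a)}$ is chosen therefore preserves goodness. Using this rule for both cuts, we obtain for each good pivot and each edge $e=(u,v)$ a good \emph{child}, whose block we denote by $B^e$. Its first label $b(v)$ depends on $e$ only through $v$. We denote its second label by $a(e)$.

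\begin{lemma}\label{lem:collision}
Fix a good pivot. Draw $u\in U$ with probability proportional to its degree, and then draw two independent uniform edges $e,e'$ at $u$. Then $\Pr[B^e\cap B^{e'}\ne\varnothing]\le\delta$.
\end{lemma}
\begin{proof}
Label each $v\in V$ by $b(v)$. Label each $u\in U$ by $a(e_u)$, where $e_u$ is a uniform edge at $u$. Suppose that $e=(u,v)$ and $\omega\in B^e\cap B^{e_u}$. Then $\omega(v)=b(v)$, $\omega(u)=a(e_u)$, and $\omega$ satisfies $e$. Hence our labeling satisfies $e$ as well. The probability in the statement is thus at most the expected fraction of satisfied edges, which is at most $\val(G)$.
\end{proof}

Naming a separate pair of edges for every pivot would take too many bits. The usual greedy covering argument lets many pivots share a pair.

\begin{lemma}\label{lem:greedy}
Consider $w$ objects, a probability distribution on a finite set $Q$ with $|Q|\ge 2$, and an integer $q\ge2$. Suppose that each object has a set of \emph{suitable} elements of $Q$ of probability at least $1/q$. Then some list of suitable elements, one for each object, can be encoded with
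$O(w\log q+q\log(2w)\log|Q|)$ bits.
\end{lemma}
\begin{proof}
By averaging, some element suits at least a $1/q$ fraction of the remaining objects. Write it down, remove those objects, and repeat. After $i$ steps at most $w(1-1/q)^i$ objects remain, so there are $O(q\log(2w))$ steps. If object $j$ is removed in step $i_j$, then $\sum_j i_j\le\sum_{i\ge0}w(1-1/q)^i=qw$. Write each $i_j$ in a self-delimiting code of length at most $2\log i_j+1$. By concavity, these codes have total length at most $w(2\log q+1)$.
\end{proof}

The next lemma is our only further use of the assumption on $G$. It supplies disjoint blocks at an amortized cost of $O(\log R)$ bits each.

\begin{lemma}\label{lem:split}
Every good pivot has a sequence of $J$ good descendants with pairwise disjoint blocks, each obtained by at most $h$ refinements. Moreover, for every $j\le J$, the refinements leading to the first $j$ descendants can be encoded with $O(j\log R+h^3\Lambda)$ bits.
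\end{lemma}
\begin{proof}
First let $\delta=1/2$, and put $H=h/2=\lceil\log J\rceil+1$. Below any good pivot we can grow a complete binary tree of height $i\le H$, one level at a time, as follows. Call a pair of edges suitable for a good pivot if the two corresponding children have disjoint blocks. By Lemma~\ref{lem:collision}, we may apply Lemma~\ref{lem:greedy} with $q=2$ and $Q=E^2$ to the pivots on the current level. We also write down the two labels of each child. The $2^i$ leaves are good and have pairwise disjoint blocks, and the tree takes $O(2^i\log R+H^2\Lambda)$ bits.

Grow one tree of height $H$ and keep only $H$ of its leaves, numbered $0,\dots,H-1$. Encode each of them by its path, using $O(H\Lambda)$ bits. Below leaf $i$, grow a tree of height $i$. List the leaves of these new trees in order of increasing $i$; there are $2^H-1\ge J$ of them. The first $j$ belong to at most $H$ trees with fewer than $2j$ leaves in total. This gives the stated bound.

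Now let $\delta=1/(2J^2)$. We use pairwise independent sampling. Take a prime $p_0$ between $\max\{J,g\}$ and $2\max\{J,g\}$. Draw $u$ with probability proportional to its degree $d$, and draw $x,y\in\mathbb Z_{p_0}$ independently and uniformly. Number the edges at $u$ from $0$ to $d-1$, and let $e_j$ be edge number
\[
\bigl((x+jy)\bmod p_0\bigr)\bmod d\qquad(j\in[J]).
\]
Given $u$, these edges are pairwise independent, and each takes any particular value with probability at most $2/d$. By Lemma~\ref{lem:collision}, the expected number of intersecting pairs among $B^{e_1},\dots,B^{e_J}$ is at most $4\delta\binom J2<1$. So some choice makes them pairwise disjoint. To encode the first $j$ children, write down $p_0,u,x,y$ and two labels per child.
\end{proof}

\subsection{Finding an Unhappy Agent}\label{sec:sound}
It remains to find a complaint with a short encoding, all of whose pairs are selected by the outcome. The first bit of the encoding indicates which of two formats is used.

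Suppose first that there is a list of $m$ pairwise disjoint chosen events, where the empty event may be repeated. For each of them, take a ballot in which it wins, and $\lambda$ copies that select the winner. As every ballot has at least $J$ such copies, all $J$ timesteps can be taken to be distinct. Dropping the last two leaves a complaint. Our first format lists the $m$ ballots, their winners, and the $m$ sets of copies. Its length is
\[
O(m^3h\Lambda)+m\left\lceil\log\binom{m^2\lambda}{\lambda}\right\rceil=O(m^3h\Lambda+J\log m),
\]
as required. We may therefore assume that
\begin{equation}\label{eq:star}
\text{every list of $m$ pairwise disjoint events contains an unchosen event.}
\end{equation}
In particular, $\varnothing$ is unchosen, so $(\varnothing,S,S)$ is a good pivot whenever $S$ is chosen.

We will use the following \emph{shrinking step}. Let $S_1,\dots,S_r$ be pairwise disjoint chosen events, where $r<m$. For each $c\in[r]$, take the first $m$ descendants of $(\varnothing,S_c,S_c)$ from Lemma~\ref{lem:split}, with blocks $B_c^1,\dots,B_c^m$. The $m$ events $\bigcup_c B_c^j$, $j\in[m]$, are pairwise disjoint, so one of them is unchosen. Keeping the descendants with that index $j$, we obtain good pivots $(L_c,B_c,S'_c)$ such that $S'_c\subseteq S_c$ and $\bigcup_c B_c$ is unchosen. This adds $O(mh)$ gates.

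Each circuit below arises from $O(m)$ operations that add $O(mh)$ gates each. The implied constants do not depend on $s$, so for large enough $c_1$ all these circuits have at most $s$ gates.

\paragraph{Step 1: Finding disjoint chosen events.}
Suppose that we have $r\le m-2$ pairwise disjoint chosen events; initially $r=0$. Apply the shrinking step, and put $W=\Omega\setminus\bigcup_c S'_c$. The $r+2$ events
\[
L_1,\ \dots,\ L_r,\quad \textstyle\bigcup_c B_c,\quad W,
\]
padded with empty events, form a ballot. All of them other than $W$ are unchosen, so $W$ is chosen. Thus $S'_1,\dots,S'_r,W$ are $r+1$ pairwise disjoint chosen events.

Repeat this until there are $m-1$ events, and then apply the shrinking step once more. We obtain good pivots $\Pi_c=(L_c,B_c,S_c)$, $c\in[m-1]$, such that $S_1,\dots,S_{m-1}$ are pairwise disjoint and
\[
Z=B_1\cup\dots\cup B_{m-1}
\]
is unchosen. These pivots remain fixed for the rest of the proof.

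\paragraph{Step 2: Avoiding $Z$.}
Next, we find $m-2$ pairwise disjoint chosen events $Y_1,\dots,Y_{m-2}$ that are disjoint from $Z$. Run the iteration of Step~1 again from $r=0$, with two changes: remove $Z$ from $W$, and add $Z$ to the ballot as a separate event. The ballot now needs $r+3$ projects, which are available as long as $r\le m-3$. Since $Z$ is unchosen, $W$ is again chosen. The iteration therefore reaches $m-2$ events.

\paragraph{Step 3: Covering $\Omega$ almost evenly.}
For each $c\in[m-1]$, let $(L_c^j,B_c^j,S_c^j)$, $j\in[J]$, be the descendants of $\Pi_c$ given by Lemma~\ref{lem:split}. All the blocks $B_c^j$ are pairwise disjoint and contained in $Z$. We keep a pointer $j_c$ into each sequence, initially equal to $1$ and never reset.

We carry out $\lambda-1$ phases, each of which records $m$ ballots together with their winners. The $i$-th recorded ballot is formed with tag $i$, so the recorded ballots are distinct. A phase starts with the set $A=[m-1]$ of \emph{waiting} projects, and repeats the following until $A$ is empty.
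\begin{enumerate}
\item Deal the indices in $[m-1]$ to the waiting projects in round-robin order. Let $I_p$ be the set received by $p$, so that $|I_p|\le\lceil(m-1)/|A|\rceil$. Put $I_p=\varnothing$ for $p\notin A$.
\item Form and record the ballot with events
\[
X_p=L_p^{j_p}\cup\bigcup_{c\in I_p}B_c^{j_c}\quad(p<m),\qquad
X_m=\Omega\setminus\bigcup_{c<m}S_c^{j_c}.
\]
The events $S_c^{j_c}$ are chosen and pairwise disjoint, so $X_m$ is unchosen by \eqref{eq:star}. If $p<m$ is not waiting, then $X_p=L_p^{j_p}$ is unchosen too. Hence the winner is a waiting project.
\item Let $p$ be the winner. Set $M_p=L_p^{j_p}$ and remove $p$ from $A$. Then increase $j_c$ by one for each $c\in I_p$.
\end{enumerate}
The phase ends by recording the ballot with events $M_1,\dots,M_{m-1}$ and $M_m=\Omega\setminus\bigcup_{p<m}M_p$. Its winner is $m$, since its other events are unchosen.

No pointer exceeds $1+(\lambda-1)(m-1)\le J$. Moreover, the final pointer values satisfy
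\begin{equation}\label{eq:pointers}
\sum_{c<m}j_c\le m-1+(\lambda-1)\sum_{a=1}^{m-1}\left\lceil\frac{m-1}{a}\right\rceil=O(J\log m).
\end{equation}

In each phase, the events $M_1,\dots,M_m$ partition $\Omega$, because $M_p\subseteq S_p$ for $p<m$. The winning events of the phase are these events, with some blocks added. A pointer advances whenever its block is added to a winning event, so each block is added at most once over all phases. It follows that a labeling lies in at most $\lambda$ of the recorded winning events if it belongs to $Z$, and in at most $\lambda-1$ of them otherwise.

\paragraph{Step 4: Assembling the complaint.}
For each recorded ballot, at least a $1/m$ fraction of the copy numbers select its winner. Apply Lemma~\ref{lem:greedy} with $q=m$ and $Q=[mJ]$ to pick one such copy per ballot. For each $Y_i$, take a ballot in which it wins, and a copy that selects the winner and has not yet been used. This gives
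\[
m(\lambda-1)+(m-2)=m\lambda-2
\]
selected pairs at distinct timesteps. The events $Y_i$ are pairwise disjoint and avoid $Z$, so every labeling lies in at most $\lambda$ of the associated events. The pairs therefore form a complaint.

Our second format lists the following data.
\begin{itemize}
\item A circuit for $\Pi_1,\dots,\Pi_{m-1}$, and the $m-2$ pairs for the events $Y_i$. This takes $O(m^3h\Lambda)$ bits.
\item For each $c$, the refinements leading to the descendants of $\Pi_c$ up to the final value of $j_c$. By Lemma~\ref{lem:split} and \eqref{eq:pointers}, this takes $O(J\log m\log R+mh^3\Lambda)$ bits.
\item The winners of the recorded ballots. This takes $O(J\log m)$ bits.
\item Their copy numbers. By Lemma~\ref{lem:greedy}, this takes $O(J\log m+m\log^2J)$ bits, which is $O(J\log m+m^3)$.
\end{itemize}
Each circuit in Step~3 is assembled by a fixed rule from the circuit for the pivots $\Pi_c$, the refinements leading to the $m-1$ descendants involved, and $O(m)$ further gates. A decoder can thus replay Step~3 from the listed data and recover the complaint, without knowing the outcome.

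For a sufficiently large absolute constant $c_0$, both formats use at most $\beta-1$ bits. Hence the complaint belongs to an agent, and her disutility is $m\lambda-2$. As the outcome was arbitrary, Proposition~\ref{prop:red} follows. \qed

\section{Conclusion}
We showed that the factor $m$ for \minmax{} can always be improved, and that the best ratio is $m-\Theta(m\log m/\log n)$ for $2\le m\le(\log n)^{1/4}$, unless $\mathrm{NP}\subseteq\mathrm{QP}$. In particular, under this assumption the best ratio for a choice between two projects is $2-\Theta(1/\log n)$.

Several questions remain. We do not know the optimal constant in the subtracted term, or whether the tight bound already follows from $\mathrm P\ne\mathrm{NP}$. It would be interesting to extend the lower bound to $m$ of order $\log n/\log\log n$, where the two guarantees of~\cite{KKZ} meet. Finally, our algorithm chooses its rounding according to the size of the optimum, and we leave open whether the same saving is possible at several checkpoints simultaneously.

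\end{document}
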